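# LAGRANGE MULTIPLIERS AND NORMAL VECTORS OF HIGHER INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier rule for minimization over a closed set $X\subset\mathbb R^n$ under the basic constraint qualification can fail when the data are only differentiable. We extend it to such data, for every closed set and any number of constraints, by grading normal vectors according to a Morse index. Suppose that all functions are differentiable at the minimizer, that the equality constraint functions are continuous nearby, and that at most $r$ of the latter fail to be strictly differentiable at the minimizer. The usual rule then holds, with the usual limiting normal cone, if the basic qualification is satisfied and no nontrivial combination of the equality gradients is a normal of index at most $r-1$. A directional form of this condition suffices. For every $r\ge2$, a semialgebraic example shows that the index in the directional condition cannot be lowered. That condition follows from the basic qualification when $r=1$, and for all $r$ when $X$ is convex or a complementarity set. The rule extends to convex composite problems.

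**Key words.** Lagrange multipliers, normal cones, constraint qualifications, critical groups, truncated microsupport, complementarity constraints.

**AMS subject classifications.** 49J52, 49K99, 90C30, 90C33, 58E05

## 1. Smoothness and the abstract constraint

For a closed set $X\subset\mathbb R^n$, consider the problem

$$
(\mathcal P)\qquad \text{minimize } f_0(x)\text{ over }x\in X\text{ subject to } f_i(x)\begin{cases}\le0,& i=1,\dots,s,\\ =0,& i=s+1,\dots,m.\end{cases}
$$

With $F=(f_1,\dots,f_m)$ and $U=\mathbb R^s_-\times\{0\}$, the feasible set is $C=\{x\in X\mid F(x)\in U\}$. The Lagrangian is $L(x,y)=f_0(x)+\langle y,F(x)\rangle$. As in [1], [2], $T_X(\bar x)$ denotes the contingent cone and $N_X(\bar x)$ the cone of limits of regular normals.

Rockafellar's multiplier rule [1, Theorem 4.2] concerns a locally optimal solution $\bar x$ of a problem with $\mathcal C^1$ data. It states that the basic constraint qualification

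$$
(\mathcal Q)\qquad y\in N_U(F(\bar x)),\quad -\nabla F(\bar x)^*y\in N_X(\bar x)\quad\Longrightarrow\quad y=0
$$

guarantees the existence of a vector $\bar y$ with

$$
(\mathcal L)\qquad \bar y\in N_U(F(\bar x)),\qquad -\nabla_xL(\bar x,\bar y)\in N_X(\bar x).
$$

Both conditions involve derivatives at $\bar x$ alone, so one would like to dispense with derivatives elsewhere. Two lines of work bear on this.

The first rests on penalization and limits of normals. It accepts any closed $X$, and it covers strictly differentiable and Lipschitz data [2], [3]. For an equality constraint that is differentiable but not strictly so, however, it delivers subgradients in place of the gradient.

The second rests on Brouwer's theorem. Halkin [4] showed that differentiability at $\bar x$ and continuity nearby are enough when $X=\mathbb R^n$; see also Blot [5]. The argument carries over to convex $X$. Ye [6] combined differentiable with Lipschitz data and admitted nonconvex sets under further hypotheses, such as the existence of a hypertangent.

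Sussmann [7] discusses the gap between the two methods. Bressan [8] showed that it is real, by constructing closed sets that meet at a single point although a Clarke cone to one is strongly transversal to a Boltyanskii cone to the other. As a consequence, maximum principles for merely differentiable systems can fail when stated with limiting normals [9].

Our purpose is to give one rule covering both closed sets and merely differentiable data, with a hypothesis graded by the number of troublesome equations. Recall that $f_i$ is *strictly* differentiable at $\bar x$ if $f_i-\langle\nabla f_i(\bar x),\cdot\rangle$ has arbitrarily small Lipschitz constants on small enough neighborhoods of $\bar x$. For an integer $r\ge1$, our assumption on the data is

$$
(\mathcal D_r)\qquad\begin{cases}\text{all the }f_i\text{ are Fréchet differentiable at }\bar x;\\ f_{s+1},\dots,f_m\text{ are continuous on a neighborhood of }\bar x;\\ \text{at most }r\text{ of }f_{s+1},\dots,f_m\text{ fail to be strictly differentiable at }\bar x.\end{cases}
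$$

Regular normals arise from local minima of smooth functions on $X$. Admitting saddle points of index up to $k$ as well produces cones

$$
N_X(\bar x)=N^0_X(\bar x)\subset N_X^1(\bar x)\subset N_X^2(\bar x)\subset\cdots,
$$

which are described in §2. After an existence theorem for equations in §3, we prove in §4 that $(\mathcal L)$ holds under $(\mathcal D_r)$ and $(\mathcal Q)$ if the equality gradients also pass a test against normals of index at most $r-1$. The larger cone enters only this test, and the conclusion $(\mathcal L)$ is unchanged. In §5 we find sets for which the test is automatic, and in §6 we show that index $r-2$ would not suffice for any $r\ge2$. Composite problems are treated in §7.

## 2. Normals of higher index

Cohomology will mean sheaf (equivalently, Čech) cohomology of metrizable spaces, with coefficients in a fixed field $\Lambda$. For an open set $O\subset V$, the group $H^j(V,O)$ is the cohomology of $V$ with supports in $V\setminus O$. Besides exact sequences and homotopy invariance, we use two standard facts; see [10, Chap. II] and [11].

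**(H1)** The sections, and the cohomology, of a sheaf on a compact subset are the direct limits of those on its open neighborhoods.

**(H2)** Let $\pi:Z_1\to S$ be a continuous map of compact spaces, and let $Z_0\subset Z_1$ be closed. If $H^j(\pi^{-1}(u),Z_0\cap\pi^{-1}(u))=0$ for all $u\in S$ and $j\le k$, then $H^j(Z_1,Z_0)=0$ for $j\le k$.

The second fact is proper base change combined with the Leray spectral sequence.

Let $\varphi$ be $\mathcal C^1$ near a point $x\in X$. For an open neighborhood $V$ of $x$ in $X$, put $V_-=\{p\in V\mid\varphi(p)<\varphi(x)\}$. The *critical groups* of $\varphi$ on $X$ at $x$ are

$$
\operatorname{Cr}^j(\varphi,x)=\varinjlim_V H^j(V,V_-).
$$

At a nondegenerate critical point on a manifold, the only nonzero group is the one whose degree is the Morse index.

**DEFINITION 2.1.** A vector $v$ is a *regular normal of index $\le k$* to $X$ at $x$ if $v=-\nabla\varphi(x)$ for a $\mathcal C^1$ function $\varphi$ having $\operatorname{Cr}^j(\varphi,x)\ne0$ for some $j\le k$.

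**DEFINITION 2.2.** The cone $N^k_X(\bar x)$ consists of all limits of regular normals $v^\nu$ of index $\le k$ at points $x^\nu\to\bar x$ in $X$. The subcone $N^k_X(\bar x;w)$ consists of the limits obtainable with $x^\nu=\bar x+t_\nu w^\nu$, where $t_\nu\downarrow0$ and $w^\nu\to w$.

**PROPOSITION 2.3.** *The regular normals of index $\le0$ are the regular normals. Hence $N^0_X(\bar x)=N_X(\bar x)$.*

*Proof.* An element of $\operatorname{Cr}^0(\varphi,x)$ is the germ at $x$ of a locally constant function vanishing where $\varphi<\varphi(x)$. A nonzero one exists exactly when $x$ minimizes $\varphi$ locally on $X$. The negative gradients of such functions $\varphi$ are the regular normals [1, Proposition 3.5]. □

The simplest example of a new normal is given by the complementarity angle

$$
\Theta=\{(a,b)\in\mathbb R^2_+\mid ab=0\},\qquad N_\Theta(0)=\mathbb R^2_-\cup\{v\mid v_1v_2=0\}.
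$$

For $\varphi(a,b)=-a-b$ and a small arc $V$ around the origin, $V_-$ has two components. Thus $\operatorname{Cr}^1(\varphi,0)\ne0$, and $(1,1)$ lies in $N^1_\Theta(0)$ but not in $N_\Theta(0)$.

These cones are not new. Up to sign, $N_X^k(\bar x)$ is the fiber at $\bar x$ of the *truncated microsupport* of the constant sheaf on $X$. Kashiwara, Monteiro Fernandes and Schapira [12] studied this object in connection with linear differential equations, and Proposition 2.3 is contained in their paper [13]. Vichery [14] used the untruncated microsupport to define a subdifferential. The directional subcone follows the pattern of Gfrerer's directional limiting normals [15]. What we contribute is the link between the truncation level and the number of equations in a multiplier rule.

## 3. Solving equations on a closed set

With ordinary normals, a descent argument moves a single point of $X$ onto the zero set of a residual. Solving $r$ merely continuous equations calls for moving a whole sphere of dimension $r-1$. The next lemma is the cohomological substitute for such a motion. It is a truncated variant of the noncharacteristic deformation lemma [10, Proposition 2.7.2].

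Write $B(x_0,\delta)$ for a closed ball. Given $c>0$, a *cap* on this ball is a $\mathcal C^1$ function $b\ge0$, supported in the interior of the ball, with $|\nabla b|\le c$ and $b(x_0)=c\delta/2$. Such functions always exist.

**LEMMA 3.1.** *Let $x_0\in X$ and $Y=X\cap B(x_0,\delta)$, and let $b$ be a cap. Let $h\ge0$ be continuous near the ball and $\mathcal C^1$ where it is positive. Suppose that*

$$
|\nabla h(x)+v|>c \tag{3.1}
$$

*whenever $x\in Y$, $h(x)>0$, and $v$ is a regular normal of index $\le k$ to $X$ at $x$. Then the sets*

$$
Y_0=\{x\in Y\mid h(x)=0\},\qquad Y_1=\{x\in Y\mid h(x)\le b(x)\}
$$

*satisfy $H^j(Y_1,Y_0)=0$ for $j\le k$. In particular, $h$ has a zero in $Y$ if $h(x_0)\le c\delta/2$.*

*Proof.* Take a flabby resolution $\mathcal I^0\to\mathcal I^1\to\cdots$ of the constant sheaf on $Y$, and put $\mathcal I^{-1}=0$. Fix $0<\eta<\eta'$ and set

$$
O_\sigma=\{x\in Y\mid h(x)<\eta+\sigma b(x)\}\quad(0\le\sigma\le1),\qquad W=\{x\in Y\mid h(x)<\eta'+b(x)\}.
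$$

We first prove an extension property: if $j\le k$, $\alpha\in\mathcal I^j(W)$ is a cocycle, and $\beta_0\in\mathcal I^{j-1}(O_0)$ satisfies $d\beta_0=\alpha$ on $O_0$, then $\beta_0$ extends to a solution of $d\beta=\alpha$ on $O_1$.

Order by extension the pairs $(\sigma,\beta)$ in which $\beta$ is such a solution on $O_\sigma$. Since $O_\sigma=\bigcup_{\tau<\sigma}O_\tau$ for $\sigma>0$, every chain has an upper bound. Let $(\sigma,\beta)$ be a maximal pair, and suppose $\sigma<1$. The set

$$
Z=\{x\in Y\cap\operatorname{supp}b\mid h(x)=\eta+\sigma b(x)\}
$$

is a compact subset of $W$. Near any $x\in Z$, the sets $X$ and $Y$ coincide, the function $\varphi=h-\sigma b$ is $\mathcal C^1$, and $O_\sigma$ is described by $\varphi<\varphi(x)$. The vector $v=-\nabla\varphi(x)$ violates (3.1), so $\operatorname{Cr}^i(\varphi,x)=0$ for $i\le k$.

Let $\mathcal K^\bullet\subset\mathcal I^\bullet$ be the subcomplex of sections vanishing on $O_\sigma$. It consists of flabby sheaves, and its cohomology stalks at points of $Z$ are the critical groups just considered. Its restriction to $Z$ is therefore a complex of soft sheaves that is exact in degrees $\le k$. The complex of its sections over $Z$ is then exact in those degrees too.

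Extend $\beta$ by flabbiness to $\tilde\beta\in\mathcal I^{j-1}(W)$. Then $\alpha-d\tilde\beta$ is a cocycle in $\mathcal K^j(W)$. By (H1), it equals $d\gamma$ on some open set $V$ with $Z\subset V\subset W$, where $\gamma\in\mathcal K^{j-1}(V)$. The sections $\beta$ on $O_\sigma$ and $\tilde\beta+\gamma$ on $V$ agree on the overlap, so together they give a solution on $O_\sigma\cup V$.

This union contains $O_\tau$ for some $\tau>\sigma$. Otherwise, points of $O_\tau\setminus(O_\sigma\cup V)$ with $\tau\downarrow\sigma$ would have a cluster point in $Z\setminus V$. Maximality is contradicted, and the extension property follows.

As $\eta\downarrow0$, the sets $O_0$ and $O_1$ run through neighborhood bases of $Y_0$ and $Y_1$. By (H1), the extension property shows that $H^j(Y_1)\to H^j(Y_0)$ is injective for $j\le k$. Its case $\alpha=0$ shows that this map is surjective for $j<k$. The exact sequence of the pair now gives the vanishing.

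Finally, if $h(x_0)\le c\delta/2$, then $Y_1\neq\emptyset$. Injectivity in degree $0$ forces $Y_0\ne\emptyset$. □

In the next theorem, the required index depends only on how many equations are perturbed in a merely continuous way. The total number of equations is unrestricted.

**THEOREM 3.2.** *Let $x_0\in X$, $c,\delta>0$, $B=B(x_0,2\delta)$, and $1\le r\le\ell$. Let $A:\mathbb R^n\to\mathbb R^\ell$ be linear, and suppose that*

$$
|A^*y+v|>2c \tag{3.2}
$$

*for all unit vectors $y$ and all regular normals $v$ of index $\le r-1$ to $X$ at points of $X\cap B$. Let $G$ be a mapping such that $G-A$ is Lipschitz with constant $c$ on a neighborhood of $B$, and $|G(x_0)|<c\delta/2$. Let $E:X\cap B\to\mathbb R^r$ be continuous, with $|E|<c\delta/2$. Then $G+(E,0)$ has a zero in $X\cap B$.*

*Proof.* Mollifications of $G$ converge uniformly on $B$ and eventually satisfy the same hypotheses. Since $X\cap B$ is compact, we may therefore assume that $G$ is smooth, with $\|\nabla G-A\|\le c$ on $B$. The normals in (3.2) form a cone at each point. Hence, for these normals,

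$$
|\nabla G(x)^*y+v|>c\qquad\text{whenever }|y|\ge1. \tag{3.3}
$$

Lemma 3.1 with $h=|G|$ now gives a point $x_1\in X\cap B(x_0,\delta)$ with $G(x_1)=0$.

Let $Y=X\cap B(x_1,\delta)$, and let $b$ be a cap on $B(x_1,\delta)$. Write $G=(G_1,G_2)$, with values in $\mathbb R^r\times\mathbb R^{\ell-r}$. Suppose that $G+(E,0)$ has no zero in $Y$. By compactness there is a $\lambda\ge1$ such that

$$
x\in Y,\quad\lambda|G_2(x)|\le\max b\quad\Longrightarrow\quad G_1(x)+E(x)\ne0. \tag{3.4}
$$

For $u$ in the sphere $S=\{u\in\mathbb R^r\mid |u|=c\delta/2\}$, define

$$
h_u(x)=\big(|G_1(x)-u|^2+\lambda^2|G_2(x)|^2\big)^{1/2},
$$

and introduce the compact sets

$$
Z_0=\{(u,x)\in S\times Y\mid h_u(x)=0\},\qquad Z_1=\{(u,x)\in S\times Y\mid h_u(x)\le b(x)\}.
$$

Where $h_u>0$, its gradient has the form $\nabla G(x)^*y$ with $|y|\ge1$. By (3.3), Lemma 3.1 applies to every $h_u$ with $k=r-1$. Then (H2) gives $H^{r-1}(Z_1,Z_0)=0$, so the restriction $H^{r-1}(Z_1)\to H^{r-1}(Z_0)$ is injective.

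By (3.4), the formulas

$$
p(u,x)=u,\qquad q(u,x)=G_1(x)+E(x)
$$

define continuous maps $Z_1\to\mathbb R^r\setminus\{0\}$. On $Z_0$ we have $|q-p|=|E|<|p|$, so the two maps are homotopic there. By injectivity, they induce the same homomorphism $H^{r-1}(\mathbb R^r\setminus\{0\})\to H^{r-1}(Z_1)$.

But $Z_1$ contains $S\times\{x_1\}$, because $h_u(x_1)=c\delta/2=b(x_1)$. On this sphere, $p$ is a homotopy equivalence onto $\mathbb R^r\setminus\{0\}$ and $q$ is constant. These maps act differently on $H^{r-1}$, also when $r=1$. This is a contradiction. □

## 4. The multiplier rule

From now on, $A$ is the Jacobian at $\bar x$ of the $\ell=m-s$ equality constraint functions. The linearized feasible cone is

$$
K(\bar x)=\{w\in T_X(\bar x)\mid\nabla F(\bar x)w\in T_U(F(\bar x))\}.
$$

Call a direction $w$ *$k$-qualified* if no $y\ne0$ has $A^*y\in N^k_X(\bar x;w)$. The supplementary constraint qualification is

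$$
(\mathcal Q_k)\qquad\text{the $k$-qualified directions in }K(\bar x)\setminus\{0\}\text{ are dense in that set.}
$$

It holds in particular under the simpler requirement that

$$
y_{s+1}\nabla f_{s+1}(\bar x)+\cdots+y_m\nabla f_m(\bar x)\in N^k_X(\bar x)\quad\Longrightarrow\quad y_{s+1}=\cdots=y_m=0.
$$

By Proposition 2.3, $(\mathcal Q)$ implies $(\mathcal Q_0)$.

For later use, the next result allows any set $U=U'\times\{0\}$ in which $U'\subset\mathbb R^s$ is closed and convex with nonempty interior. We split $F=(F',F'')$ accordingly, so that $A=\nabla F''(\bar x)$.

**PROPOSITION 4.1.** *For such a set $U$, let $\bar x\in X$ satisfy $F(\bar x)\in U$, $(\mathcal D_r)$, and $(\mathcal Q)$. Put*

$$
K^\circ=\{w\in T_X(\bar x)\mid Aw=0,\ \nabla F'(\bar x)w\in\operatorname{int}T_{U'}(F'(\bar x))\}.
$$

(a) *The set $K^\circ$ is dense in $K(\bar x)$, and in particular is nonempty.*

(b) *If $w\in K^\circ$ is $(r-1)$-qualified, there are $t_\nu\downarrow0$ and $w^\nu\to w$ such that the points $x^\nu=\bar x+t_\nu w^\nu$ lie in $X$ and satisfy $F'(x^\nu)\in\operatorname{int}U'$ and $F''(x^\nu)=0$.*

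*Proof.* (a) Write $T=T_X(\bar x)$, $D=T_U(F(\bar x))$, and $J=\nabla F(\bar x)$. By $(\mathcal Q)$ and compactness, there is a $c>0$ such that $|J^*y+v|>c$ for all unit vectors $y\in N_U(F(\bar x))$ and all $v\in N_X(\bar x)$.

Given $w_0\in K(\bar x)$ and $\delta>0$, choose $d\in\operatorname{int}T_{U'}(F'(\bar x))\times\{0\}$ with $|d|<c\delta/2$. Set

$$
h(w)=\operatorname{dist}(Jw-d,D),
$$

so that $h(w_0)\le|d|$. Where $h$ is positive it is $\mathcal C^1$, with gradient $J^*y$ for a unit vector $y$ in the polar cone $N_U(F(\bar x))$ of $D$. Moreover, every normal to $T$, at any of its points, belongs to $N_X(\bar x)$ [2, Proposition 6.27].

Lemma 3.1, applied to $T$ with $k=0$, thus yields $w\in T\cap B(w_0,\delta)$ with $Jw\in d+D$. This $w$ belongs to $K^\circ$.

(b) Suppose first that $\ell\geq1$. Decreasing $r$ if necessary, we may assume $r\le\ell$. Order the equations so that all but the first $r$ are strictly differentiable at $\bar x$. Let $G$ be obtained from $F''$ by replacing those first $r$ functions with their linearizations. Then $F''=G+(E,0)$, where $G$ is strictly differentiable at $\bar x$ with derivative $A$, and $E$ is continuous near $\bar x$ with $E(x)=o(|x-\bar x|)$.

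There are $c,\varepsilon_0>0$ such that (3.2) holds at all points of $X$ of the form $\bar x+tw'$ with $0<t\le\varepsilon_0$ and $|w'-w|\le3\varepsilon_0$. Otherwise, a passage to the limit would produce a unit vector $y$ with $-A^*y\in N_X^{r-1}(\bar x;w)$.

Choose $t_\nu\downarrow0$ and $\hat w^\nu\to w$ with $\hat x^\nu=\bar x+t_\nu\hat w^\nu\in X$. Fix $\varepsilon\in(0,\varepsilon_0)$. Since $Aw=0$, we have $G(\hat x^\nu)=o(t_\nu)$. Also $E=o(t_\nu)$ uniformly on $B(\hat x^\nu,2\varepsilon t_\nu)$. For large $\nu$, Theorem 3.2 therefore applies with $x_0=\hat x^\nu$ and $\delta=\varepsilon t_\nu$. It gives a zero of $F''$ in $X$ of the form $\bar x+t_\nu w'$, with $|w'-w|\le3\varepsilon$.

Letting $\varepsilon\downarrow0$ and passing to a diagonal subsequence, we obtain points $x^\nu=\bar x+t_\nu w^\nu\in X$ with $w^\nu\to w$ and $F''(x^\nu)=0$. When $\ell=0$, such points exist by the definition of $T_X(\bar x)$.

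Finally, $F'(x^\nu)=F'(\bar x)+t_\nu d^\nu$ with $d^\nu\to\nabla F'(\bar x)w$. Because this limit is interior to the tangent cone, $F'(\bar x)+\tau\nabla F'(\bar x)w\in\operatorname{int}U'$ for some $\tau>0$ [2, Theorem 6.9]. By convexity, $F'(x^\nu)\in\operatorname{int}U'$ for large $\nu$. □

We now return to $U=\mathbb R^s_-\times\{0\}$ and state the main result.

**THEOREM 4.2.** *Let $X$ be closed, and let $\bar x$ be a feasible solution to $(\mathcal P)$ at which $(\mathcal D_r)$, $(\mathcal Q)$, and $(\mathcal Q_{r-1})$ hold. Then*

$$
T_C(\bar x)=K(\bar x).
$$

*If $\bar x$ is locally optimal, there is a vector $\bar y$ satisfying $(\mathcal L)$.*

*Proof.* Differentiability gives $T_C(\bar x)\subset K(\bar x)$. By Proposition 4.1(a), $K^\circ\setminus\{0\}$ is dense in $K(\bar x)\setminus\{0\}$, and it is also relatively open there. By $(\mathcal Q_{r-1})$, its $(r-1)$-qualified elements are still dense. They belong to $T_C(\bar x)$ by Proposition 4.1(b). Since $T_C(\bar x)$ is closed and contains $0$, the two cones are equal.

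Suppose that no $\bar y$ satisfies $(\mathcal L)$, and append the constraint $f_0(x)-f_0(\bar x)\le0$. The enlarged system satisfies its own version of $(\mathcal Q)$. Indeed, a violating vector $(y_0,y)$ with $y_0=0$ would violate the original $(\mathcal Q)$, and one with $y_0>0$ would give $(\mathcal L)$ for $\bar y=y/y_0$.

Proposition 4.1(a), applied to the enlarged system, now furnishes $w\in K(\bar x)$ with $\langle\nabla f_0(\bar x),w\rangle<0$. Since $w\in T_C(\bar x)$, the point $\bar x$ is not locally optimal. □

Data of class $\mathcal C^1$ satisfy $(\mathcal D_1)$, and $(\mathcal Q_0)$ follows from $(\mathcal Q)$. Thus Theorem 4.2 contains Rockafellar's theorem. It also has a form in the manner of John, which requires no qualification.

**COROLLARY 4.3.** *Let $X$ be closed, and let $\bar x$ be locally optimal in $(\mathcal P)$ and satisfy $(\mathcal D_r)$. Then there is $(y_0,y)\ne0$, with $y_0\ge0$ and $y\in N_U(F(\bar x))$, such that*

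$$
-\big[y_0\nabla f_0(\bar x)+y_1\nabla f_1(\bar x)+\cdots+y_m\nabla f_m(\bar x)\big]\in N^{r-1}_X(\bar x).
$$

*Proof.* If $(\mathcal Q)$ or $(\mathcal Q_{r-1})$ fails, the failure provides such a vector with $y_0=0$. Otherwise apply Theorem 4.2. □

Much work since [1] has replaced $(\mathcal Q)$ by weaker conditions, such as metric subregularity and the qualifications of Abadie and Guignard. Our improvement lies in another direction. The Abadie equality $T_C(\bar x)=K(\bar x)$ is a conclusion here, and metric subregularity need not hold under our hypotheses.

For instance, take $X=\mathbb R^2$ and the single equation $f_1=0$, where $f_1(x)=x_1^3/(x_1^2+x_2^4)$ and $f_1(0)=0$. Since $|f_1(x)-x_1|\le x_2^2/2$, the hypotheses hold at the origin. Yet the point $(\tau^3,\tau)$ has distance $\tau^3$ from the feasible set and residual only $O(\tau^5)$.

## 5. Special sets

Upper estimates for the cones $N_X^k$ come from a standard observation of Morse theory: a continuous descent motion destroys all the critical groups.

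**LEMMA 5.1.** *Let $\varphi$ be $\mathcal C^1$ near $x\in X$. Suppose there is a continuous map $\Phi(p,\tau)\in X$, defined for $p\in X$ near $x$ and small $\tau\ge0$, with $\Phi(p,0)=p$ and $\varphi(\Phi(p,\tau))<\varphi(p)$ for $\tau>0$. Then $\operatorname{Cr}^j(\varphi,x)=0$ for all $j$.*

*Proof.* Given $V$, choose $\tau_1>0$ and a smaller neighborhood $V'$ such that $\Phi(V'\times[0,\tau_1])\subset V$ and $\Phi(V',\tau_1)\subset V_-$. The inclusion $(V',V'_-)\to(V,V_-)$ is then homotopic, through maps of pairs, to a map into $V_-$. It therefore induces zero in cohomology. □

Recall that $w$ is a *hypertangent* to $X$ at $\bar x$ if $p+\tau w'\in X$ for all $p\in X$ near $\bar x$, all $w'$ near $w$, and all small $\tau\geq0$.

**PROPOSITION 5.2.** *If $X$ is convex, then $N^k_X(\bar x)=N_X(\bar x)$ for all $k$, so that $(\mathcal Q)$ implies every $(\mathcal Q_k)$. If $X$ has a hypertangent at $\bar x$, then every $N^k_X(\bar x)$ is contained in Clarke's normal cone.*

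*Proof.* Let $X$ be convex, and let $v=-\nabla\varphi(x)\notin N_X(x)$. Choose $x'\in X$ with $\langle v,x'-x\rangle>0$, and apply Lemma 5.1 to $\Phi(p,\tau)=p+\tau(x'-p)$. This shows that regular normals of any index are ordinary normals. Now pass to limits.

If $w$ is a hypertangent, the motion $\Phi(p,\tau)=p+\tau w$ shows that $\langle v,w\rangle\le0$ for regular normals $v$ of any index at points near $\bar x$. Hypertangents, when there are any, form the interior of Clarke's tangent cone [16, Theorem 2.4.8]. □

Corollary 4.3 therefore includes Halkin's rule, as well as its versions for convex sets and for sets with a hypertangent.

Complementarity sets are neither convex nor endowed with hypertangents, and we saw in §2 that they do have additional normals of higher index. Here the freedom to choose directions in $(\mathcal Q_k)$ becomes useful.

**THEOREM 5.3.** *Let $X=\mathbb R^p\times\Theta^q$, and let $\bar x$ be a feasible solution to $(\mathcal P)$ satisfying $(\mathcal D_r)$ for some $r$. Then $(\mathcal Q)$ implies $(\mathcal Q_k)$ for all $k$. In particular, if $\bar x$ is locally optimal, $(\mathcal Q)$ suffices for $(\mathcal L)$.*

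*Proof.* The cone $T=T_X(\bar x)$ is the product of a subspace with copies of $\Theta$, and it agrees with $X-\bar x$ near $0$. By Proposition 4.1(a), it is enough to find a $k$-qualified direction in each nonempty, relatively open subset of $K^\circ\setminus\{0\}$. In such a subset, choose $w$ for which the number $d$ of vanishing $\Theta$-components is least.

After a permutation of coordinates, $T$ coincides near $w$ with a cone $T'=M\times\Theta^d$, where $M$ is a subspace containing $w$. We identify $M$ with $M\times\{0\}$. Since $K^\circ$ is relatively open in $T\cap\ker A$, the minimality of $d$ gives

$$
T'\cap\ker A\subset M. \tag{5.1}
$$

Let $W=\{y\in\mathbb R^\ell\mid A^*y\perp M\}$. For $y\in W$, let $(\alpha_i(y),\beta_i(y))$ be the component of $A^*y$ in the plane of the $i$th copy of $\Theta$. For small $t>0$ we have $N_X(\bar x+tw)=N_{T'}(0)$, so this cone is contained in $N_X(\bar x)$. Thus $(\mathcal Q)$ implies:

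$(*)$ If $y\in W$ and, for each $i$, either $\alpha_i(y)\beta_i(y)=0$ or both factors are positive, then $y=0$.

Next we estimate $N_X^k(\bar x;w)$. A regular normal of any index to $T'$ is orthogonal to $M$, by Lemma 5.1 applied to translations. None of its $d$ pairs can have a negative product. Indeed, the test function would then be strictly monotone along that copy of $\Theta$, parameterized by $\zeta\mapsto(\zeta^+,\zeta^-)$, and Lemma 5.1 would apply to a shift of $\zeta$. Here $\zeta^\pm=\max\{\pm\zeta,0\}$. Both restrictions pass to $N_X^k(\bar x;w)$. It remains to prove that

$$
y\in W,\quad\alpha_i(y)\beta_i(y)\ge0\ \text{ for all }i\quad\Longrightarrow\quad y=0. \tag{5.2}
$$

We may assume $\dim W\ge1$. Let each vertex $t$ of the cube $[0,1]^d$ select the form $\alpha_i$ if $t_i=0$ and the form $\beta_i$ if $t_i=1$. By $(*)$, the selected forms have no common nonzero zero in $W$. Hence $\dim W\le d$.

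*We claim that $\dim W=d$.* No nontrivial nonnegative combination of the selected forms vanishes on $W=(AM)^\perp$, since that would give an element of $T'\cap\ker A$ outside $M$, contrary to (5.1). By Gordan's theorem, some $y(t)\in W$ makes all the selected forms positive. Extend $y(t)$ from the vertices to the cube so that it is affine in each variable. Then $\alpha_i(y(t))>0$ on the face $t_i=0$, and $\beta_i(y(t))>0$ on the face $t_i=1$.

The function $\psi(a,b)=|a|b^--a^-b^+$ vanishes exactly when $ab=0$ or $a,b>0$. It is nonnegative for $a>0$ and nonpositive for $b>0$. By $(*)$, the map

$$
\Psi(y)=\big(\psi(\alpha_i(y),\beta_i(y))\big)_{i=1}^d
$$

sends $W\setminus\{0\}$ into $\mathbb R^d\setminus\{0\}$. On the boundary of the cube, $y(t)\neq0$, and the signs just noted make $\Psi(y(t))$ linearly homotopic in $\mathbb R^d\setminus\{0\}$ to $(\frac12-t_i)_{i=1}^d$. So a homotopy equivalence of $(d-1)$-spheres factors through $W\setminus\{0\}$. This is impossible if $1\le\dim W<d$, and the claim follows.

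Fix a basis of $W$, and let $\Delta(t)$ be the determinant of the $d$ forms $(1-t_i)\alpha_i-t_i\beta_i$. It is nonzero at the vertices. Along an edge in the $i$th direction, the other $d-1$ forms are fixed, and their common kernel is spanned by some $y\ne0$. Applying $(*)$ to $y$ and to $-y$ gives $\alpha_i(y)\beta_i(y)<0$. The $i$th form therefore never vanishes at $y$, and $\Delta$ has no zero on the edge.

Consequently $\Delta$ has the same sign at all vertices. Being affine in each variable, it has no zero in the cube. For $y$ as in (5.2), there is a $t$ in the cube at which all $d$ forms vanish at $y$. Hence $y=0$. □

With slack variables, this theorem applies to constraints $0\le g_i(x)\perp h_i(x)\ge0$. Condition $(\mathcal Q)$ becomes the absence of nonzero abnormal multipliers, and $(\mathcal L)$ becomes M-stationarity. The data need only be differentiable at $\bar x$, with the equality and complementarity functions continuous nearby. The interpolation over a cube is modeled on Harder's arguments for M-stationarity [17], [18]. The determinant step is the coherent orientation property familiar from [19].

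## 6. Sharpness of the index

The failure of $(\mathcal Q)$ alone to handle differentiable data goes back in substance to Bressan [8]. The following construction is in the same spirit, but it controls the index at which the obstruction appears.

**THEOREM 6.1.** *For every $r\ge2$ there is a problem $(\mathcal P)$ in $\mathbb R^{2r+1}$ with the following properties. The set $X$ is closed and semialgebraic, and the objective is linear. There are no inequalities and exactly $r$ equations, given by semialgebraic, locally Lipschitz, everywhere differentiable functions. The origin is optimal and satisfies $(\mathcal Q)$ and $(\mathcal Q_{r-2})$, but no vector satisfies $(\mathcal L)$ there.*

*Proof.* Write $x=(u,z,t)\in\mathbb R^r\times\mathbb R^r\times\mathbb R$. For a unit vector $\omega\in\mathbb R^r$, put

$$
g(u,\omega)=\langle u,\omega\rangle-\big|u-\langle u,\omega\rangle\omega\big|.
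$$

Define

$$
X=\{(u,t^2\omega,t)\mid t\ge0,\ |\omega|=1,\ g(u,\omega)\le t^2/2\},
$$

$$
f_0(u,z,t)=-t,\qquad F(u,z,t)=u-\frac{2t^4z}{t^4+|z|^2},
$$

where the fraction is $0$ at $(z,t)=(0,0)$.

The set $X$ is closed and semialgebraic, and its part with $t=0$ is $\mathbb R^r\times\{0\}\times\{0\}$. The fraction has norm at most $t^2$, and its derivatives away from $(z,t)=(0,0)$ are bounded on bounded sets. So $F$ has the stated regularity, and $A(u,z,t)=u$.

On $X$ we have $F=u-z$. A feasible point therefore has $u=t^2\omega$, so that $t^2=g(u,\omega)\le t^2/2$. Thus $C=\{0\}$, and the origin is optimal.

The main step is to show that every regular normal $v=(v_u,v_z,v_t)$ of index $\le r-2$ at a point $x\in X$ with $t>0$ satisfies

$$
|v_u|\le8|v_z|. \tag{6.1}
$$

If $g(u,\omega)<t^2/2$ at $x$, translations in $u$ and Lemma 5.1 give $v_u=0$. Suppose then that $g(u,\omega)=t^2/2$ at $x$, and that $v=-\nabla\varphi(x)$ violates (6.1). We must show that $\operatorname{Cr}^j(\varphi,x)=0$ for $j\le r-2$.

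Let $\Sigma$ be the set of points of $X$ with $t>0$ at which $u$ is a multiple of $\omega$. A point $p\in X\setminus\Sigma$ near $x$ has $u=a\omega-b\omega'$, where $a>b>0$ and $\omega'$ is a unit vector orthogonal to $\omega$. All of these depend continuously on $p$. Put $e=v_u/|v_u|$ and

$$
\theta=8\tau/t^2,\qquad\omega_\tau=\omega\cos\theta+\omega'\sin\theta,\qquad\Phi(p,\tau)=(u+\tau e,\ t^2\omega_\tau,\ t).
$$

Since $a\ge t^2/2$ at $x$, we have, for $p$ near $x$ and small $\tau\geq0$,

$$
g(u,\omega_\tau)=(a-b)\cos\theta-(a+b)\sin\theta\le g(u,\omega)-3\tau.
$$

The function $g$ is Lipschitz in $u$ with constant $2$, so $\Phi(p,\tau)\in X$. The $z$-component moves by at most $8\tau$. Because (6.1) is violated, there is a $\mu>0$ such that, for these $p$ and $\tau$,

$$
|\Phi(p,\tau)-p|\le9\tau,\qquad\varphi(\Phi(p,\tau))\le\varphi(p)-\mu\tau.
$$

As in Lemma 5.1, every neighborhood $V$ of $x$ now contains a neighborhood $V'$ for which the composite

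$$
H^j(V,V_-)\longrightarrow H^j(V',V'_-)\longrightarrow H^j(V'\setminus\Sigma,\,V'_-\setminus\Sigma) \tag{6.2}
$$

is zero.

The second arrow in (6.2) is injective for $j\le r-2$. To see this, let $\xi\in\mathbb R^{r-1}$ be the coordinates of $u-\langle u,\omega\rangle\omega$ in a local orthonormal frame of $\omega^\perp$. The variables

$$
t,\qquad\omega,\qquad\langle u,\omega\rangle-|\xi|-t^2/2,\qquad\xi
$$

identify $X$ locally with the product of a half-space and $\mathbb R^{r-1}$, in such a way that $\Sigma$ is given by $\xi=0$. The local cohomology sheaves of $X$ along $\Sigma$ therefore vanish in degrees below $r-1$. So does the cohomology of $V'$ with supports in any closed subset of $\Sigma\cap V'$. The kernel of the second arrow is the image of such a group, with supports in $\Sigma\cap(V'\setminus V'_-)$.

It follows that the first arrow in (6.2) is zero for $j\le r-2$. This proves (6.1).

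Ordinary regular normals at points with $t=0$ have $v_u=0$, so they also satisfy (6.1). In addition, the curves $\tau\mapsto(u,(t+\tau)^2\omega,t+\tau)$, $\tau\geq0$, lie in $X$. Every regular normal therefore satisfies $v_t\le2t|v_z|$. Passing to limits, we get

$$
N_X(0)\subset\{v\mid |v_u|\le8|v_z|,\ v_t\le0\}.
$$

Since $A^*y=(y,0,0)$, this gives $(\mathcal Q)$. It also excludes $(\mathcal L)$, which would require $(-\bar y,0,1)\in N_X(0)$.

Finally, every nonzero $w\in K(0)$ is a positive multiple of $(0,0,1)$. The cone $N_X^{r-2}(0;w)$ thus involves only points with $t>0$. By (6.1), $w$ is $(r-2)$-qualified. □

On this same set and with the same gradients, Theorem 4.2 does apply as soon as one of the $r$ equations is strictly differentiable at the origin. It applies even though $(\mathcal Q_{r-1})$ fails, as it must by the example. Each step in the hierarchy $(\mathcal Q_k)$ is therefore strict, and a qualification using normals of all indices at once would give a weaker theorem.

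## 7. Extension to composite problems

Rockafellar also treated the model [1, §10]

$$
(\overline{\mathcal P})\qquad\text{minimize }f_0(x)+\rho(F(x))\text{ over }x\in X,
$$

where $\rho$ is proper, convex, and lower semicontinuous on $\mathbb R^m$. The equations in this problem are implicit: they confine $F(x)$ to the affine hull of $\operatorname{dom}\rho$.

Choose affine coordinates in $\mathbb R^m$ so that this hull is $\mathbb R^s\times\{0\}$, and take $U=\operatorname{cl}\operatorname{dom}\rho$. This set has the form allowed in Proposition 4.1. Conditions $(\mathcal D_r)$, $(\mathcal Q)$, and $(\mathcal Q_k)$ then make sense as they stand, and $(\mathcal Q)$ is the qualification used in [1, Theorem 10.1].

**THEOREM 7.1.** *Let $X$ be closed, and let $\bar x$ be locally optimal in $(\overline{\mathcal P})$ with finite objective value. If $(\mathcal D_r)$, $(\mathcal Q)$, and $(\mathcal Q_{r-1})$ hold, there is a vector $\bar y$ with*

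$$
\bar y\in\partial\rho(F(\bar x)),\qquad-\nabla_xL(\bar x,\bar y)\in N_X(\bar x).
$$

*Proof.* Let $\mu$ be the objective value at $\bar x$, and put

$$
\widehat F(x)=(\mu-f_0(x),F(x)),\qquad\widehat U=\{(\alpha,u)\mid\alpha\ge\rho(u)\}.
$$

Then $\widehat U=\widehat U'\times\{0\}$, where $\widehat U'\subset\mathbb R^{1+s}$ is closed and convex with nonempty interior. The equality functions are unchanged.

By [2, Theorem 8.9 and Proposition 8.12], the normals to $\widehat U$ at $\widehat F(\bar x)$ are of two kinds: the vectors $\lambda(-1,y)$ with $\lambda>0$ and $y\in\partial\rho(F(\bar x))$, and the vectors $(0,y)$ with $y\in N_U(F(\bar x))$. If the conclusion of the theorem fails, the system $\widehat F(x)\in\widehat U$, $x\in X$, therefore satisfies its version of $(\mathcal Q)$.

The corresponding set $\widehat K^\circ$ is nonempty by Proposition 4.1(a). It is relatively open in $T_X(\bar x)\cap\ker A$. It lies in $K(\bar x)$, because $\widehat U$ projects into $U$. It excludes $0$, because the first $1+s$ components of $\widehat F(\bar x)$ form a boundary point of $\widehat U'$. By $(\mathcal Q_{r-1})$, it contains an $(r-1)$-qualified direction.

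Proposition 4.1(b) now gives points $x^\nu\to\bar x$ in $X$ with $\widehat F(x^\nu)\in\operatorname{int}\widehat U'\times\{0\}$. At these points $\rho(F(x^\nu))<\mu-f_0(x^\nu)$, contrary to local optimality. □

For $\mathcal C^1$ data this reduces to [1, Theorem 10.1]. In general, the index required of $X$ depends only on the number of implicit equations that lack strict differentiability.
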